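\documentclass[12pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\dd}{\mathrm d}
\newcommand{\one}{\mathbf 1}

\title{A Sharp Tail Threshold for Noise-Induced Restoration of Entropy Concavity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $X$ have mean zero and variance one, let $X_q=\sqrt q\,X+\sqrt{1-q}\,G$ be its partial thermalization by Gaussian noise, and put $F_q(t)=h(\sqrt{1-t}\,X_q+\sqrt t\,Y_q)$ with $Y_q$ an independent copy. We ask whether $F_q$ must become concave as $q\to0$ for a fixed initial law, with no assumption of symmetry, log-concavity or closeness to the Gaussian. Suppose that the $m$th moment of $X$ is finite and is the first to differ from its Gaussian value, by $\kappa$. We prove that $F_q$ is strictly concave for all sufficiently small $q$ whenever
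\[
\limsup_{x\to\infty}\Big(\frac{x^2}{\log x}\Big)^{m-1}\E[X^2;|X|>x]
<\frac{2(m-2)(4m)^{m-1}}{(m-1)!}\,\kappa^2 .
\]
This covers every non-Gaussian law with all moments finite, and it holds with the same constant for isotropic random vectors. The constant is optimal for every $m\ge3$. At each larger value there is a smooth density for which $F_q$ is concave for no $q\in(0,1]$, and another for which concavity is lost and regained infinitely often. We also show that noise can destroy concavity for strongly log-concave laws, in any prescribed finite pattern.
\end{abstract}

\section{Introduction}

A particle in a harmonic trap, coupled to a heat bath, forgets its initial state. Under the Ornstein--Uhlenbeck dynamics $\partial_\tau p=\partial_x(xp)+\partial_x^2p$, an initial position $X$ of mean zero and variance one evolves in law into
\begin{equation}
X_q=\sqrt q\,X+\sqrt{1-q}\,G,\qquad q=e^{-2\tau},
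\end{equation}
where $G$ is an independent standard Gaussian. Mixing two independent copies gives the entropy profile
\begin{equation}
F_q(t)=h\big(\sqrt{1-t}\,X_q+\sqrt t\,Y_q\big),\qquad 0<t<1 .
\end{equation}
At equilibrium this profile is constant. This paper is about the sign of its curvature during the late stage of relaxation.

Ball, Nayar and Tkocz conjectured that $F_1$ is concave for log-concave $X$ \cite{BNT}. Eskenazis and Gavalakis proved concavity for Gaussian scale mixtures \cite{EG}. Luo disproved the conjecture, giving strongly log-concave counterexamples at each fixed $q>0$ and symmetric ones for $q>4/7$ \cite{Luo}. Abu-Ajamieh then proposed to view concavity as a property that thermal noise restores. He proved it for the densities $\varphi(1+a\He_4)$ with $0<a\le10^{-2}$ and $q\le5/8$, and gave criteria for concavity at the endpoint $t=0$ \cite{AA}.

The negative results fix $q$ and then choose the state. The relaxation picture of \cite{AA} suggests the opposite order. \emph{If the state is fixed first, does the bath eventually make its profile concave? Once concavity has appeared, does it stay?} We have not found either question in the literature.

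The first answer depends on the tails. Say that $X$ has \emph{order} $m\ge3$ if $\E|X|^m<\infty$, $\E X^k=\E G^k$ for $k<m$, and $\kappa:=\E X^m-\E G^m\ne0$. Define
\begin{equation}
T(x)=\E[X^2;|X|>x],\qquad
g(x)=\Big(\frac{\log x}{x^2}\Big)^{m-1},\qquad
\Lambda=\limsup_{x\to\infty}\frac{T(x)}{g(x)} .
\end{equation}
The ratio $\Lambda/\kappa^2$ is conserved by the flow, and we show that its critical value is
\begin{equation}
\boxed{L_m=\frac{2(m-2)(4m)^{m-1}}{(m-1)!}},\qquad L_3=144,\quad L_4=\frac{8192}{3}.
\end{equation}
Below $L_m$, concavity is always restored. Above $L_m$, it may never be. The second question has a negative answer even for log-concave states. Table~\ref{tab} lists the results.

The threshold comes from a competition at order $q^m$. The slowest Hermite mode makes the profile concave. Against this, a rare large value of $X$ creates a distant bump in the density of the mixture. The bumps created by the two copies move in opposite directions as $t$ varies, and the entropy dips when they collide. Only bumps beyond the distance $\sqrt{2m\log(1/q)}$ stand out from the Gaussian background, and this accounts for the logarithm in $g$.

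Several ingredients have precedents. Hermite coordinates for Gaussian channels appear in \cite{AZ}, and second derivatives of entropy are expressed through posterior covariances in \cite{PP}. For sub-Gaussian laws, Chen and Niles-Weed showed that the first unmatched moment gives the leading term of the smoothed relative entropy \cite{CNW}. Bobkov, Chistyakov and G\"otze split the line at a distance of order $\sqrt{\log n}$ in the entropic central limit theorem, where $2m$ moments also appear as a natural hypothesis \cite{BCG}. The same detection scale is familiar in sparse estimation \cite{DJ}. Overlapping bumps at $t=1/2$ underlie the example in \cite[Proposition 2]{BNT}. Section~\ref{sec:loss} uses Luo's endpoint mechanism. Our main task is to control the second derivative in $t$, uniformly up to the endpoints, precisely enough to identify the critical constant.

\begin{table}[t]
\centering
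\begin{tabular}{p{0.27\textwidth}p{0.65\textwidth}}
\toprule
Result & Content\\
\midrule
Curvature formula (theorem~\ref{thm:formula}) & For order $m$ and finite moments below $2m$, $F_q''$ is a Hermite term plus a collision term minus a nonnegative term, up to a negligible error.\\
Restoration (theorem~\ref{thm:restore}) & If $\Lambda<L_m\kappa^2$, then $F_q$ is strictly concave for all small $q$.\\
Sharpness (theorem~\ref{thm:sharp}) & For each ratio $\Lambda/\kappa^2>L_m$ there are smooth states that are never restored, and others that alternate infinitely often.\\
Loss of concavity (theorem~\ref{thm:loss}) & Every finite pattern of concavity and non-concavity in $q$ occurs for a strongly log-concave state.\\
Random vectors (theorem~\ref{thm:vec}) & The critical value is $L_m$ for isotropic laws in every dimension.\\
\bottomrule
\end{tabular}
\caption{Summary of results. In the restoration theorem, how small $q$ must be depends on the law.}
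\label{tab}
\end{table}

\section{Thermalization setup and notation}
\label{sec:setup}

In sections~\ref{sec:setup}--\ref{sec:sharp}, $X$ has order $m$ and
\begin{equation}
\E|X|^r<\infty\quad\text{for all }r<2m .
\label{eq:mom}
\end{equation}
This holds whenever $\Lambda<\infty$, because $\E|X|^r=(r-2)\int_0^\infty x^{r-3}T(x)\,\dd x$ for $r>2$. We write $\varphi$ for the standard Gaussian density and $\He_k$ for the monic Hermite polynomials.

Let $X_1,X_2$ be independent copies of $X$, and set
\begin{gather*}
\sigma^2=\frac q{1-q},\qquad t_1=1-t,\qquad t_2=t,\qquad s_i=\sigma\sqrt{t_i},\\
u_i=s_iX_i,\qquad \xi=u_1+u_2,\qquad Z=\xi+G .
\end{gather*}
Then $F_q(t)=h(Z)+\frac12\log(1-q)$. A dot denotes $\partial_t$, so that
\[
\dot u_i=c_iu_i,\qquad \ddot u_i=-c_i^2u_i,\qquad c_1=-\frac1{2t_1},\qquad c_2=\frac1{2t_2}.
\]
Let $p(z)=\E\varphi(z-\xi)$ be the density of $Z$, let $\gamma$ be the $N(0,1+\sigma^2)$ density, and put $\ell=\log(p/\gamma)$. By appendix~\ref{app:id},
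\begin{equation}
F_q''(t)=-\int\ddot p\,\ell-\int\frac{\dot p^2}{p}.
\label{eq:second}
\end{equation}

\paragraph{Conventions.} Throughout, $\sigma$ is small and estimates are uniform in $t$ and $z$. Constants may depend on the law of $X$. The notation $O(\sigma^{a-})$ means $O(\sigma^{a'})$ for every $a'<a$. The letter $\Psi$ stands for a function $Ce^{C|z|}\varphi(z)$, with $C$ allowed to change between occurrences. We write $i'=3-i$.

\paragraph{The Hermite profile.} Put
\[
S=t_1^{m/2}+t_2^{m/2},\qquad Q=SS''+S'^2,\qquad
\omega=\begin{cases}(4t_1t_2)^{-1/2},&m=3,\\ 1,&m\ge4.\end{cases}
\]
Then
\begin{equation}
Q(t)\ge Q(\tfrac12)\,\omega(t),\qquad
\frac{Q(\frac12)}{m!}=\frac{m(m-2)2^{2-m}}{m!}=\frac{L_m}{(8m)^{m-1}} .
\label{eq:Q}
\end{equation}
For $m=3$ this follows from $Q=3-6\sqrt{t_1t_2}+\frac34(t_1t_2)^{-1/2}$. For $k=m/2\ge2$, Cauchy--Schwarz and convexity give $SS''\ge k(k-1)(t_1^{k-1}+t_2^{k-1})^2\ge k(k-1)2^{4-2k}$.

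\paragraph{Jumps.} At the value of $t$ under consideration, define
\[
B_i=\{|u_i|>1\},\qquad B=B_1\cup B_2,\qquad A=B^c .
\]
These events are held fixed when we differentiate in $t$. Put
\[
j_i=u_i\one_{B_i},\qquad b=\xi-j_1-j_2,\qquad J=c_1j_1+c_2j_2,\qquad K=c_1^2j_1+c_2^2j_2 .
\]
For $k\le r<2m$ we have $\E[|u_i|^k;B_i]\le\E|u_i|^r=C_rs_i^r$. Since $2m\ge6$, we may take $r\ge16/3$, and so
\begin{equation}
|c_i|^l\,\E[|u_i|^k;B_i]=O(\sigma^{2m-}),\qquad 0\le k<2m,\quad 0\le l\le\tfrac83 .
\label{eq:jump}
\end{equation}
On $B_i$, the variable $b$ equals $u_{i'}$ or $0$. Together with \eqref{eq:jump} this gives
\begin{equation}
\|J\|_2=O(\sigma^{m-}),\qquad
\|J\|_{4/3}+\|K\|_{4/3}=O(\sigma^{3m/2-}),\qquad
\|b\one_B\|_4=O(\sigma^{m/2+1-}).
\label{eq:norms}
\end{equation}

\section{The late-time curvature formula}
\label{sec:formula}

Define the posterior quantities
\[
\mu_i=\E[j_i\mid Z],\qquad v=\Var(\xi\mid Z),
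\]
and the collision and dissipation terms
\[
\mathcal C=\frac{\E[\mu_1\mu_2]}{4t_1^2t_2^2},\qquad
\mathcal D=\E\big[v\,\Var(J\mid Z)+\Cov(J,\xi\mid Z)^2\big].
\]
By Cauchy--Schwarz, $0\le\mathcal D\le2\E[J^2v]$.

\begin{theorem}[Curvature formula]
\label{thm:formula}
Let $X$ have order $m$ and satisfy \eqref{eq:mom}. As $q\to0$, uniformly in $0<t<1$,
\begin{equation}
\boxed{F_q''(t)=-\frac{\kappa^2\sigma^{2m}}{m!}\,Q(t)+\mathcal C-\mathcal D+O\big(\omega\,\sigma^{2m+1-}\big).}
\label{eq:formula}
\end{equation}
\end{theorem}

For $m=4$ and $\kappa=24a$, the first term is $-192a^2\sigma^8(1-3t_1t_2)$, which agrees with the leading term found in \cite{AA}.

The proof uses two lemmas. Write $p=p_0+p_1$, with
\[
p_0(z)=\E[\varphi(z-\xi);A],\qquad \psi_i(z)=\E[\varphi(z-u_i);B_i^c],\qquad \mathcal H=\frac{\kappa}{m!}\He_m .
\]
Since $|\xi|\le2$ on $A$ and $|u_i|\le1$ on $B_i^c$, we have directly
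\begin{equation}
\begin{gathered}
p_0,\ \psi_i\ge C^{-1}e^{-2|z|}\varphi,\qquad |p_0-\varphi|+|\psi_i-\varphi|\le\sigma\Psi,\\
\E[|\xi|^k\varphi(z-\xi);A]\le\sigma^k\Psi\quad(k=1,2).
\end{gathered}
\label{eq:basic}
\end{equation}
In particular $\Psi^{k+1}/p^k\le\Psi^{k+1}/p_0^k\le\Psi$ for fixed $k\ge0$, and $|\ell|\le C(1+z^2)$.

\begin{lemma}[Expansion without jumps]
\label{lem:core}
We have
\begin{gather}
|\dot\psi_i|+|\partial_z\dot\psi_i|+\omega^{-1}|\ddot\psi_i|\le\sigma^2\Psi,\label{eq:psi}\\
|\dot p_0-\sigma^mS'\mathcal H\varphi|+\omega^{-1}|\ddot p_0-\sigma^mS''\mathcal H\varphi|\le\sigma^{m+1}\Psi,\label{eq:p0}\\
|\log(p_0/\gamma)-\sigma^mS\mathcal H|\le C\sigma^{m+1}e^{z^2/10}.\label{eq:log}
\end{gather}
\end{lemma}

\begin{proof}
For a function of $t$, let $[f]=|f|+|\dot f|+|\ddot f|/\omega$. Then $[f_1f_2]\le2[f_1][f_2]$. The truncated moments $M_{i,k}=\E[u_i^k;B_i^c]$ satisfy
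\[
\dot M_{i,k}=kc_iM_{i,k},\qquad \ddot M_{i,k}=k(k-2)c_i^2M_{i,k}.
\]
If $k\ge m+1\ge4$, then $|M_{i,k}|\le Cs_i^{m+1}$, so $[M_{i,k}]\le Ck^2\sigma^{m+1}$. If $k\le m$, then \eqref{eq:jump} gives $[M_{i,k}-\E u_i^k]=O(\sigma^{m+1})$. For these $k$ we also have $[\E u_i^k]\le C\sigma^k$. Indeed $\E u_i=0$, $\E u_i^2$ is linear in $t$, and $\E u_i^3$ vanishes unless $m=3$, where $\omega$ absorbs its singular second derivative.

By independence, $N_k:=\E[\xi^k;A]=\sum_l\binom klM_{1,l}M_{2,k-l}$. Therefore
\[
[N_k-\E\xi^k]\le C\sigma^{m+1}\quad(k\le m),\qquad [N_k]\le C^k\sigma^{m+1}\quad(k>m).
\]
Moreover $\E\xi^k=\sigma^k\E G^k$ for $k<m$, and $\E\xi^m=\sigma^m(\E G^m+\kappa S)$. Insert these estimates into
\[
\psi_i=\varphi\sum_kM_{i,k}\frac{\He_k}{k!},\qquad p_0=\varphi\sum_kN_k\frac{\He_k}{k!},
\]
and use $(\varphi\He_k)'=-\varphi\He_{k+1}$ and $\sum_kC^k|\He_k(z)|/k!\le e^{C|z|+C^2/2}$. This proves \eqref{eq:psi} and \eqref{eq:p0}.

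Let $U=e^{z^2/30}$. Taylor's formula in $\sigma$ gives
\[
\gamma/\varphi=\sum_{k\le m}\sigma^k\,\E G^k\,\He_k/k!+O(\sigma^{m+1}U),
\]
so $(p_0-\gamma)/\varphi=\sigma^mS\mathcal H+O(\sigma^{m+1}U)$. Both $p_0/\varphi$ and $\gamma/\varphi$ equal $1+O(\sigma U)$ and are at least $1/(CU)$. By the mean value theorem, $\log(p_0/\gamma)=(1+O(\sigma U^2))(p_0-\gamma)/\varphi$, which yields \eqref{eq:log}.
\end{proof}

\begin{lemma}[Overlap of jumps with the Gaussian background]
\label{lem:overlap}
We have
\begin{equation}
\int\Psi\,\frac{p_1}{p}\le\int\Psi\log\frac p{p_0}=O(\sigma^{2m-}).
\label{eq:ov1}
\end{equation}
If a random variable $H$ vanishes on $A$, then
\begin{equation}
\int\Psi(z)\,\big|\E[H\mid Z=z]\big|\,\dd z\le\|H\|_{4/3}\,O(\sigma^{m/2-}).
\label{eq:ov2}
\end{equation}
\end{lemma}

\begin{proof}
For $x\ge0$ and $0<a<1$ we have $x/(1+x)\le\log(1+x)\le x^a/a$. Take $x=p_1/p_0$. By H\"older's inequality and \eqref{eq:basic},
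\[
\int\Psi\,(p_1/p_0)^a\le C\int p_1^a\,(e^{C_a|z|}\varphi)^{1-a}\le C_a\,\Pp(B)^a .
\]
As $a$ can be arbitrarily close to one, \eqref{eq:ov1} follows from \eqref{eq:jump}. The left side of \eqref{eq:ov2} is at most
\[
\E\Big[|H|\,\one_B\,\frac{\Psi(Z)}{p(Z)}\Big]\le\|H\|_{4/3}\Big(\int\frac{\Psi^4}{p^3}\,\frac{p_1}p\Big)^{1/4},
\]
and \eqref{eq:ov1} applies.
\end{proof}

\begin{proof}[Proof of theorem~\ref{thm:formula}]
Separate the derivatives that fall on the jumps from the others. This gives $\dot p=\dot p_0+e_1+\tau_1$ and $\ddot p=\ddot p_0+e_2+\tau_2$, where
\begin{align*}
\tau_1&=-\E[J\varphi'(z-\xi)],&
e_1&=\sum_i\E[\dot\psi_{i'}(z-u_i);B_i],\\
\tau_2&=\E[J^2\varphi''(z-\xi)+K\varphi'(z-\xi)],&
e_2&=\sum_i\E[(\ddot\psi_{i'}-2c_iu_i\,\partial_z\dot\psi_{i'})(z-u_i);B_i].
\end{align*}
We substitute these into \eqref{eq:second}.

\emph{Step 1: terms without jumps.} Write $\ell=\log(p_0/\gamma)+\log(p/p_0)$ and $1/p=(1-p_1/p)/p_0$. Since $\int\mathcal H^2\varphi=\kappa^2/m!$, lemma~\ref{lem:core}, \eqref{eq:basic} and \eqref{eq:ov1} give
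\[
\int\ddot p_0\,\ell+\int\frac{\dot p_0^2}{p}=\frac{\kappa^2\sigma^{2m}}{m!}(SS''+S'^2)+O(\omega\sigma^{2m+1}).
\]

\emph{Step 2: mixed terms.} By \eqref{eq:psi}, \eqref{eq:jump} and $|\ell|\le C(1+z^2)$,
\[
\int|e_2\ell|\le C\omega\sigma^2\sum_i\E[(1+|c_iu_i|)(1+u_i^2);B_i]=O(\omega\sigma^{2m+2-}).
\]
Since $p(z)\ge\E[\psi_{i'}(z-u_i);B_i]$, Cauchy--Schwarz gives
\[
\int\frac{e_1^2}p\le2\sum_i\Pp(B_i)\int\frac{\dot\psi_{i'}^2}{\psi_{i'}}=O(\sigma^{2m+4-}).
\]
Next, $\tau_1/p=\E[JG\mid Z=z]$. Hence $\int\tau_1^2/p\le\|J\|_2^2=O(\sigma^{2m-})$. Also $\int\dot p_0\tau_1/p=O(\sigma^{3m-})$, by \eqref{eq:p0}, \eqref{eq:ov2} and \eqref{eq:norms}. Another application of Cauchy--Schwarz now yields
\[
\int\frac{\dot p^2}p=\int\frac{\dot p_0^2}p+\int\frac{\tau_1^2}p+O(\sigma^{2m+2-}).
\]

\emph{Step 3: jump terms.} By appendix~\ref{app:id}, $\ell'(Z)=\E[\xi\mid Z]-qZ$ and $\ell''(Z)=v-q$. Integrating by parts,
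\[
-\int\tau_2\ell=-\E[J^2v]+\E\big[K\,\E[\xi\mid Z]\big]+q\,\E[J^2-KZ].
\]
Since $\E[KZ]=\sum_ic_i^2\E j_i^2$, the last term is $O(\sigma^{2m+2-})$. In the middle term write $\xi=j_1+j_2+\xi\one_A+b\one_B$. The part $b\one_B$ contributes at most $\|K\|_{4/3}\|b\one_B\|_4=O(\sigma^{2m+1-})$. The part $\xi\one_A$ contributes
\[
\int\E[K\mid Z=z]\;\E[\xi\varphi(z-\xi);A]\,\dd z=O(\sigma^{2m+1-}),
\]
by \eqref{eq:basic}, \eqref{eq:ov2} and \eqref{eq:norms}. Thus
\[
-\int\tau_2\ell=-\E[J^2v]+\E[(c_1^2\mu_1+c_2^2\mu_2)(\mu_1+\mu_2)]+O(\sigma^{2m+1-}).
\]
Finally, $\tau_1=-(pw)'$ with $w=\E[J\mid Z]=c_1\mu_1+c_2\mu_2$. Identity \eqref{eq:ibp} gives
\[
\int\frac{\tau_1^2}p=\E\big[\Cov(J,\xi\mid Z)^2+(1-v)w^2\big].
\]
Subtract this from the previous display and use
\[
(c_1^2\mu_1+c_2^2\mu_2)(\mu_1+\mu_2)-w^2=(c_1-c_2)^2\mu_1\mu_2=\frac{\mu_1\mu_2}{4t_1^2t_2^2}.
\]
The result is $\mathcal C-\mathcal D+O(\sigma^{2m+1-})$, and \eqref{eq:formula} follows.
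\end{proof}

\section{Restoration below the tail threshold}
\label{sec:restore}

\begin{theorem}[Restoration]
\label{thm:restore}
If $X$ has order $m$ and $\Lambda<\infty$, then
\begin{equation}
\boxed{\limsup_{q\to0}\ \sup_{0<t<1}\frac{F_q''(t)}{q^m\,\omega(t)}\le\frac{\Lambda-L_m\kappa^2}{(8m)^{m-1}}.}
\label{eq:restore}
\end{equation}
In particular, if $\Lambda<L_m\kappa^2$, there is $q_0>0$, depending on the law of $X$, such that $F_q''(t)<0$ for all $0<q\le q_0$ and $0<t<1$.
\end{theorem}

Introduce the detection scale
\[
y=2\sqrt{m\log(1/\sigma)},\qquad\text{so that}\quad e^{-y^2/2}=\sigma^{2m}.
\]
Fix $\theta\in(0,1)$ and split $j_i=j_i^-+j_i^+$, where
\[
E_i=\{1<|u_i|\le\theta y\},\qquad j_i^-=u_i\one_{E_i},\qquad \mu_i^+=\E[j_i^+\mid Z].
\]
Constants may now depend on $\theta$.

\begin{lemma}[Jumps below the detection scale]
\label{lem:hidden}
There is $\eta>0$, depending on $\theta$ and $m$, such that
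\[
\|\Pp(E_i\mid Z)\|_2=O(\sigma^{m+\eta}),\qquad
\E[\mu_1\mu_2]=\E[\mu_1^+\mu_2^+]+O(\sigma^{2m+\eta-}).
\]
\end{lemma}

\begin{proof}
Let $\theta'=(1+\theta)/2$. For $|z|\le\theta'y$, \eqref{eq:basic} gives
\[
\Pp(E_i\mid Z=z)\le\frac{\Pp(B_i)\varphi(0)}{p_0(z)}=O(\sigma^{2m(1-\theta'^2)-}).
\]
On $E_i\cap\{|Z|>\theta'y\}$ we have $|u_{i'}+G|>(\theta'-\theta)y$. This last event is independent of $E_i$. Its probability is at most $\sigma^2+\Pp(|G|>(\theta'-\theta)y-1)$, which is bounded by a positive power of $\sigma$. Hence
\[
\|\Pp(E_i\mid Z)\|_2^2=\E[\Pp(E_i\mid Z);E_i]
\]
is at most $\Pp(B_i)$ times a positive power of $\sigma$, which proves the first claim. The second follows from $|\mu_i-\mu_i^+|\le y\,\Pp(E_i\mid Z)$ and $\|j_i\|_2=O(\sigma^{m-})$.
\end{proof}

\begin{lemma}[Upper bound on collisions]
\label{lem:coll}
Fix $0<\varepsilon<\eta/4$. If $\min(t_1,t_2)\le\sigma^\varepsilon$, then $\mathcal C=o(\sigma^{2m})$. Otherwise
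\begin{equation}
\mathcal C\le\frac{\sigma^2\sqrt{T(\theta y/s_1)\,T(\theta y/s_2)}}{8(t_1t_2)^{3/2}}+o(\sigma^{2m}).
\label{eq:coll}
\end{equation}
\end{lemma}

\begin{proof}
Suppose that $t_2\le\sigma^\varepsilon$, the case of $t_1$ being the same. For $17/3\le r<2m$,
\[
|\E[\mu_1\mu_2]|\le\|j_1\|_4\|j_2\|_{4/3}\le C_r\,s_1^{r/4}s_2^{3r/4}\le C_r\,\sigma^rt_2^{17/8}.
\]
So $|\mathcal C|\le C_r\sigma^{r+\varepsilon/8}$, and we take $r>2m-\varepsilon/8$.

In the remaining range, the error in lemma~\ref{lem:hidden} is still $o(\sigma^{2m})$ after division by $t_1^2t_2^2$. For $a>0$, Jensen's inequality and independence give
\[
4\E[\mu_1^+\mu_2^+]\le\E(a\mu_1^++\mu_2^+/a)^2
\le a^2\|j_1^+\|_2^2+a^{-2}\|j_2^+\|_2^2+2\,\E j_1^+\,\E j_2^+ .
\]
The last term is $O(\sigma^{4m-})$. Optimize over $a$ and use $\|j_i^+\|_2^2=s_i^2\,T(\theta y/s_i)$.
\end{proof}

\begin{proof}[Proof of theorem~\ref{thm:restore}]
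If $t_i\ge\sigma^\varepsilon$ and $\sigma$ is small, then $\log(\theta y/s_i)\le(1+\varepsilon)\log(1/\sigma)$. Therefore
\begin{equation}
T(\theta y/s_i)\le(\Lambda+o(1))\Big(\frac{(1+\varepsilon)\,\sigma^2t_i}{4m\theta^2}\Big)^{m-1}.
\label{eq:Tbound}
\end{equation}
By lemma~\ref{lem:coll}, for all $t$,
\[
\mathcal C\le\frac{\Lambda+o(1)}{(8m)^{m-1}}\Big(\frac{1+\varepsilon}{\theta^2}\Big)^{m-1}\sigma^{2m}(4t_1t_2)^{m/2-2}+o(\sigma^{2m}).
\]
Here $(4t_1t_2)^{m/2-2}\le\omega$. Insert this bound in \eqref{eq:formula}, discard $-\mathcal D$, and use \eqref{eq:Q} and $\sigma^2\sim q$. Letting $\varepsilon\to0$ and then $\theta\to1$ proves \eqref{eq:restore}.
\end{proof}

\begin{corollary}
\label{cor:all}
The profile $F_q$ is strictly concave for all sufficiently small $q$ if $X$ has order $m$ and $\E|X|^{2m}<\infty$. This includes every non-Gaussian law of mean zero and variance one with all moments finite, and in particular every such log-concave or bounded law.
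\end{corollary}

\begin{proof}
If $\E|X|^{2m}<\infty$, then $T(x)=o(x^{2-2m})$ and $\Lambda=0$. The Gaussian law is determined by its moments, so any other standardized law with all moments finite has an order.
\end{proof}

Thus each of Luo's counterexamples is restored by further thermalization.

\section{Resonant tails and sharpness of the threshold}
\label{sec:sharp}

\begin{theorem}[Sharpness]
\label{thm:sharp}
Let $m\ge3$ and $L>L_m$. Each of the following behaviours occurs for some law of order $m$ with $\Lambda=L\kappa^2$ and a smooth positive density, which is symmetric if $m$ is even.
\begin{enumerate}
\item[(i)] $F_q$ is not concave for any $q\in(0,1]$.
\item[(ii)] $F_q$ is strictly concave along one sequence $q\to0$ and is not concave along another.
\end{enumerate}
\end{theorem}

These laws satisfy \eqref{eq:mom}, so the exponent $2m$ in corollary~\ref{cor:all} cannot be lowered. For symmetric states with nonzero fourth cumulant, eight finite moments guarantee restoration and no smaller number does.

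We need a lower bound on the curvature when large jumps can be read off from $Z$. Let $\mathcal A$ be the set of points of modulus greater than $\theta y$ in the union of the supports of $u_1$ and $u_2$. Call $(\sigma,t)$ \emph{separated} if $\frac14\le t\le\frac34$, every $a\in\mathcal A$ has $|a|\ge y/\theta$, and distinct points of $\mathcal A$ are at least $(1-\theta)y$ apart. Put $\alpha_a=\Pp(u_1=a)$ and $\beta_a=\Pp(u_2=a)$.

\begin{lemma}[Lower bound at a resonance]
\label{lem:res}
For fixed $\theta$, uniformly over separated pairs as $\sigma\to0$,
\begin{equation}
F_q''(t)\ge-\frac{\kappa^2\sigma^{2m}}{m!}Q(t)+\frac1{8t_1^2t_2^2}\sum_{a\in\mathcal A}a^2\min(\alpha_a,\beta_a)-o(\sigma^{2m}).
\label{eq:res}
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: decoding the jump.} Let $\Delta=(1-\theta)/3$. The intervals $[a-\Delta y,a+\Delta y]$, $a\in\mathcal A$, are disjoint and lie in $\{|z|\ge(1+\Delta)y\}$. Let $\chi(z)=a$ on the interval around $a$, and let $\chi=0$ elsewhere. Then $|\chi(z)|\le2|z|$. Put $j^+=j_1^++j_2^+$ and $\mathcal E=\{\chi(Z)\ne j^+\}$.

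On $A$, the event $\mathcal E$ forces $|G|\ge(1+\Delta)y-2$. If exactly one $B_i$ occurs, it forces $|G|\ge\Delta y-1$. Finally $\Pp(B_1\cap B_2)=O(\sigma^{4m-})$. Hence
\[
\Pp(\mathcal E)=O(\sigma^{2m(1+\Delta^2)-}).
\]
We have $|\chi(Z)-j^+|\le C(1+|G|+|j_1|+|j_2|)\one_{\mathcal E}$. H\"older's inequality gives
\[
\E[j_i^2;\mathcal E]\le\E[j_i^4;\mathcal E]\le(\E|j_i|^5)^{4/5}\,\Pp(\mathcal E)^{1/5},\qquad
\E[(1+|G|)^4;\mathcal E]\le C_a\Pp(\mathcal E)^a
\]
for every $a<1$. So for some $\delta>0$,
\begin{equation}
\E|\chi(Z)-j^+|^k=O(\sigma^{2m+\delta}),\qquad k=2,4 .
\label{eq:decode}
\end{equation}

\emph{Step 2: $\mathcal D$ is negligible.} We have $v\le\E[(\xi-\chi(Z))^2\mid Z]$ and
\[
\xi-\chi(Z)=\xi\one_A+b\one_B+j_1^-+j_2^-+(j^+-\chi(Z)).
\]
It suffices to show that $\E[J^2\,\E[H^2\mid Z]]=o(\sigma^{2m})$ for each of these five summands $H$. For $H=\xi\one_A$, \eqref{eq:basic} and \eqref{eq:ov2} give the bound $\sigma^2\|J^2\|_{4/3}O(\sigma^{m/2-})=O(\sigma^{2m+2-})$. For the other four, $\|\E[H^2\mid Z]\|_2=O(\sigma^{m+\delta'})$ for some $\delta'>0$, by \eqref{eq:norms}, lemma~\ref{lem:hidden} and \eqref{eq:decode}. Since the $c_i$ are bounded, $\|J^2\|_2=O(\sigma^{m-})$, and Cauchy--Schwarz completes this step.

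\emph{Step 3: the collision term.} Conditional expectation is the best $L^2$ estimator, so \eqref{eq:decode} gives
\[
\|\mu_1^++\mu_2^+\|_2^2\ge\|j^+\|_2^2-\|j^+-\chi(Z)\|_2^2=\sum_aa^2(\alpha_a+\beta_a)-o(\sigma^{2m}).
\]
Let $H=(j_1^+-j_2^+)\one_{(B_1\cap B_2)^c}$, which differs from $j_1^+-j_2^+$ by $O(\sigma^{2m-})$ in $L^2$. With $f_a(z)=\alpha_a\psi_2(z-a)-\beta_a\psi_1(z-a)$, we have
\[
p(z)\,\E[H\mid Z=z]=\sum_aaf_a(z),\qquad \sum_a|f_a|\le p .
\]
Cauchy--Schwarz and $\int|\psi_i-\varphi|\le C\sigma$ now give
\[
\|\E[H\mid Z]\|_2^2\le\sum_aa^2\int|f_a|\le\sum_aa^2|\alpha_a-\beta_a|+O(\sigma^{2m+1-}).
\]
Hence $\|\mu_1^+-\mu_2^+\|_2^2\le\sum_aa^2|\alpha_a-\beta_a|+o(\sigma^{2m})$. By polarization,
\[
\E[\mu_1^+\mu_2^+]\ge\frac12\sum_aa^2\min(\alpha_a,\beta_a)-o(\sigma^{2m}).
\]
Lemma~\ref{lem:hidden} and theorem~\ref{thm:formula} now give \eqref{eq:res}.
\end{proof}

\begin{lemma}[Conservation of $\Lambda/\kappa^2$]
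\label{lem:inv}
If $a>0$ and $N$ is a Gaussian variable independent of $X$, then $\Lambda(aX+N)=a^{2m}\Lambda(X)$, where both sides use the same $m$. Consequently $X_q$ has order $m$ and the same ratio $\Lambda/\kappa^2$ as $X$.
\end{lemma}

\begin{proof}
Fix $0<\varepsilon<1$. The event $\{|N|>\varepsilon x\}$ contributes $O(e^{-cx^2})$ to $T_{aX+N}(x)$. Comparing $aX+N$ with $aX$ on its complement gives
\[
(1-o(1))(1-\varepsilon)^2\,T_{aX}((1+\varepsilon)x)\le T_{aX+N}(x)\le\frac{T_{aX}((1-\varepsilon)x)}{(1-\varepsilon)^2}+O(e^{-cx^2}).
\]
Now use $T_{aX}(x)=a^2T(x/a)$ and $g(x/a)\sim a^{2m-2}g(x)$, and let $\varepsilon\to0$. The last statement holds because the $m$th cumulant of $X_q$ is $q^{m/2}\kappa$.
\end{proof}

\begin{proof}[Proof of theorem~\ref{thm:sharp}]
\emph{Construction.} Let $x_k$ be $\lambda^k$ with $\lambda>1$, or $k!$. Put the mass
\[
\frac{L\kappa^2\,(g(x_k)-g(x_{k+1}))}{2x_k^2}
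\]
at each of $\pm x_k$ for $k\ge k_0$. Add the density $\varphi\one_{[-R,R]}+P\one_{[-1,1]}$. Here $P$ is the unique polynomial of degree at most $m$ for which the moments of orders $0,\dots,m-1$ are Gaussian and the $m$th exceeds its Gaussian value by $\kappa$. As $R,k_0\to\infty$ and $\kappa\to0$, the polynomial $P$ tends to zero. So suitable choices with $\kappa\ne0$ give a probability law of order $m$. If $m$ is even, then $P$ is even and the law is symmetric. For large $k$,
\begin{equation}
T(x)=L\kappa^2g(x_k)\qquad(x_{k-1}\le x<x_k),
\label{eq:step}
\end{equation}
and hence $\Lambda=L\kappa^2$.

\emph{Part (i).} Take $x_k=\lambda^k$ with $1<\lambda\le\sqrt3$, and consider the two weights $t=1/2$ and $t=1/(1+\lambda^2)$. At these weights $s_1=s_2$ and $s_1=\lambda s_2$, respectively. In both cases the large values of $u_1$ and $u_2$ lie in $\pm s_2\lambda^{\mathbb Z}$.

The lattices $\log s_2+(\log\lambda)\mathbb Z$ belonging to the two weights are offset by
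\[
\tfrac12\log\frac{1+\lambda^2}2\in(0,\log\lambda),
\]
independently of $\sigma$. So $\log y$ is always a fixed positive distance from at least one of them. If $\theta$ is close enough to one, then for \emph{every} small $\sigma$ at least one of the two pairs $(\sigma,t)$ is separated.

The masses of the atoms eventually decrease in $k$, so $\beta_a\le\alpha_a$ for $a\in\mathcal A$. By \eqref{eq:step}, $T(x)\ge L\kappa^2g(\lambda x)$ for large $x$. Thus for a separated pair,
\[
\sum_aa^2\min(\alpha_a,\beta_a)=s_2^2\,T(\theta y/s_2)\ge s_2^2\,T(y/s_2)\ge(1-o(1))\frac{L\kappa^2\sigma^{2m}t^m}{(4m\lambda^2)^{m-1}} .
\]
Lemma~\ref{lem:res} gives
\[
\frac{F_q''(t)}{\kappa^2\sigma^{2m}}\ge-\frac{Q(t)}{m!}+\frac{L\,t^{m-2}}{8(1-t)^2(4m\lambda^2)^{m-1}}-o(1).
\]
As $\lambda\downarrow1$, both weights tend to $1/2$. By \eqref{eq:Q}, the sum of the first two terms then tends to $(L-L_m)(8m)^{1-m}>0$. Choose $\lambda$ at the outset so that this sum is positive at both weights. Then there is $q_*\in(0,1)$ such that $F_q$ is not concave for any $q\le q_*$.

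Now replace $X$ by $X_{q_*}$. This law has a smooth positive density, and it has the same order and ratio by lemma~\ref{lem:inv}. Its profile at signal fraction $q$ is $F_{q_*q}$, which proves (i).

\emph{Part (ii).} Take $x_k=k!$, and choose $\theta$ with $\theta^{2m-2}L>L_m$. Along the sequence $\sigma\to0$ defined by $\sigma x_k/\sqrt2=y/\theta$, the pair $(\sigma,\frac12)$ is eventually separated. There $\alpha_a=\beta_a$ and $\sum_aa^2\alpha_a=\frac12\sigma^2L\kappa^2g(x_k)$. Lemma~\ref{lem:res} gives
\[
\frac{F_q''(\frac12)}{\kappa^2\sigma^{2m}}\ge\frac{\theta^{2m-2}L-L_m}{(8m)^{m-1}}-o(1)>0 .
\]
Along the sequence defined by $\theta y/\sigma=x_k$, on the other hand,
\[
T(\theta y/s_1)\le T(x_k)=L\kappa^2g(x_{k+1})=o(g(x_k))=o(\sigma^{2m-2}).
\]
By symmetry we may assume $t\le1/2$. Use this bound for the first factor in \eqref{eq:coll}, and \eqref{eq:Tbound} for the second. Lemma~\ref{lem:coll} then gives $\mathcal C\le o(\omega\sigma^{2m})$ uniformly. By \eqref{eq:formula} and \eqref{eq:Q}, $F_q''<0$ on $(0,1)$ for large $k$. Replacing $X$ by $X_{1/2}$ makes the density smooth and positive.
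\end{proof}

\section{Noise-induced loss of concavity for log-concave states}
\label{sec:loss}

By corollary~\ref{cor:all}, a log-concave state has a concave profile from some time on. Before that time, concavity can be gained and lost any finite number of times. Luo observed that the sign of the curvature near $t=0$ is decided by the product of the third moment and a cubic functional of the score \cite{Luo}. We prescribe the sign of that product along the flow.

\begin{theorem}[Arbitrary finite patterns]
\label{thm:loss}
Let $\mathcal Q_+$ and $\mathcal Q_-$ be disjoint finite subsets of $(0,1]$. There is a smooth density $f$ of mean zero and variance one, with $(\log f)''\le-1/2$, such that $F_q$ is strictly concave for $q\in\mathcal Q_+$ and is not concave for $q\in\mathcal Q_-$.
\end{theorem}

\begin{proof}
By interpolation and a small perturbation, choose a polynomial
\[
W(q)=1+\sum_{n=4}^{N-1}w_nq^{n-1}
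\]
that is positive on $\mathcal Q_+$ and negative on $\mathcal Q_-$, with $N\ge6$ even and every $w_n\ne0$. Solve $\frac12n(n+1)!\,a_na_{n+1}=-w_n$ recursively from $a_4=\pm1$, choosing the sign so that $a_N>0$. Let $f=\varphi(1+r_1)$, where
\[
r_q=\epsilon\sum_{n=4}^Na_nq^{n/2}\He_n+\epsilon^2q^{3/2}\He_3 .
\]
For small $\epsilon>0$ we have $1+r_1\ge\frac12+c\epsilon x^N$ and $|r_1''|\le C\epsilon(1+x^{N-2})$. So $f$ is a standardized density and $(\log f)''\le-1+O(\epsilon^{2/N})$. The density of $X_q$ is $f_q=\varphi(1+r_q)\ge\varphi/2$.

Fix $q$ and write $1+r_q=\sum_kb_k\He_k$, so that $b_1=b_2=0$. With $u=\sqrt t\in[0,1/\sqrt2]$, the mixture has density $\varphi R$, where
\[
R=\sum_{k,l}b_kb_l\,(1-u^2)^{k/2}u^l\,\He_{k+l}\ge\frac14 .
\]
Thus $F_q=\mathrm{const}-D$, where $D=\int\varphi R\log R$ is smooth in $(\epsilon,u)\in[0,\epsilon_0]\times[0,1/\sqrt2]$. Taylor's formula gives
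\[
D=\epsilon^2D_2+\epsilon^3D_3(\epsilon,u),\qquad
D_2=\frac12\sum_{n=4}^Nn!\,a_n^2q^n\big(t^{n/2}+(1-t)^{n/2}\big)^2,
\]
with $D_3$ smooth. By \eqref{eq:Q}, $\partial_t^2D_2$ lies between two positive constants. The expansion of $D_2$ in $u$ has no $u$ or $u^3$ term, and $\partial_uR=0$ at $u=0$. Since $\partial_t^2=(4u^2)^{-1}(\partial_u^2-u^{-1}\partial_u)$, it follows that
\begin{equation}
F_q''(t)=-\epsilon^2\,\partial_t^2D_2-\frac{\partial_u^3D|_{u=0}}{8\sqrt t}+O(\epsilon^3),
\label{eq:loss}
\end{equation}
uniformly in $0<t\le1/2$.

The coefficient of $u^3$ in $\varphi R$ is $-b_3f_q'''$, so $\partial_u^3D|_{u=0}=-6b_3\int f_q'''\log f_q$. Three integrations by parts and Hermite orthogonality give
\begin{align*}
\int f_q'''\log f_q
&=-\int\varphi\Big(r_q'''-\frac{3r_q'r_q''}{1+r_q}+\frac{2r_q'^3}{(1+r_q)^2}\Big)\\
&=-6b_3+3\sum_{n\ge4}n(n+1)!\,b_nb_{n+1}+O(\epsilon^3)
=-6\epsilon^2q^{3/2}W(q)+O(\epsilon^3).
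\end{align*}
Hence $\partial_u^3D|_{u=0}=36\epsilon^4q^3(W(q)+O(\epsilon))$. Take $\epsilon$ small enough for the finitely many values of $q$ involved. If $W(q)>0$, then \eqref{eq:loss} is negative for all $t\le1/2$, and so $F_q''<0$ on $(0,1)$ by symmetry. If $W(q)<0$, then \eqref{eq:loss} tends to $+\infty$ as $t\to0$.
\end{proof}

For example, $\mathcal Q_+=\{1\}$ and $\mathcal Q_-=\{1/2\}$ give a strongly log-concave law that satisfies the Ball--Nayar--Tkocz concavity and violates it after half thermalization.

\section{Discussion and outlook}

Eventual restoration of entropy concavity needs neither symmetry nor log-concavity. It needs the tail to be light compared with the slowest non-Gaussian mode. Both $\Lambda$ and $\kappa^2$ are multiplied by $q^m$ along the flow, so waiting longer does not change which of the two dominates. Theorem~\ref{thm:loss} shows that concavity at one noise level says nothing, in general, about concavity at the next.

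The results have three limits. First, the signal fraction $q_0$ depends on the law and is not computed here. By \cite{Luo}, it cannot be uniform even over log-concave laws. Second, we do not decide the critical case $\Lambda=L_m\kappa^2$. Third, $\Lambda<L_m\kappa^2$ is optimal as a condition on $(m,\kappa,\Lambda)$, but it is not necessary for an individual law: heavy-tailed Gaussian scale mixtures have concave profiles for every $q$ by \cite{EG}. For such smooth tails the term $\mathcal D$, which we discarded in section~\ref{sec:restore}, has to be kept. It would be interesting to know which regularity of the tail, unimodality for instance, makes it dominate the collision term.

\appendix

\section{Differentiability and Gaussian-channel identities}
\label{app:id}

Fix $0<q<1$. Locally uniformly in $t$ we have $ce^{-z^2}\le p\le1$, and Cauchy--Schwarz gives $\dot p^2/p\le\E[\dot\xi^2(z-\xi)^2\varphi(z-\xi)]$. So the first two $t$-derivatives of $p\log p$ are bounded by
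\[
C(1+z^2)\,\E\big[(1+X_1^2+X_2^2)(1+(z-\xi)^2)\varphi(z-\xi)\big].
\]
This majorant is continuous in $t$. Its integral is finite and continuous in $t$ because $\E X^4<\infty$. By Fubini's theorem and generalized dominated convergence, $F_q$ is $C^2$ and
\[
F_q''=-\int\ddot p\,(1+\log p)-\int\dot p^2/p .
\]
The integrals $\int p$ and $\int z^2p$ do not depend on $t$, so $1+\log p$ may be replaced by $\ell$. This is \eqref{eq:second}.

Let $\rho=p'/p$ and $w(z)=\E[J\mid Z=z]$. Differentiating the posterior gives the standard identities
\[
\rho=\E[\xi\mid Z=z]-z=-\E[G\mid Z=z],\qquad \rho'=v-1,\qquad w'=\Cov(J,\xi\mid Z=z).
\]
Since $\E[e^{G^2/2}\mid Z=z]=\varphi(0)/p(z)$, Jensen's inequality gives $\E[G^2\mid Z=z]\le C(1+z^2)$. So $\ell'$ and $\ell''$ grow at most polynomially, which justifies the integration by parts in Step 3 of theorem~\ref{thm:formula}. Finally,
\[
\frac{((pw)')^2}{p}=p\,(w'^2-\rho'w^2)+(p\rho w^2)' .
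\]
Each term here, and $p\rho w^2$ itself, is integrable, because $J\in L^4$ and $\rho(Z)$ and $v$ have all moments. Therefore
\begin{equation}
\int\frac{((pw)')^2}{p}=\E\big[w'^2+(1-v)w^2\big].
\label{eq:ibp}
\end{equation}

\section{Random vectors}
\label{app:vec}

Let $X\in\mathbb R^d$ be centered with identity covariance, and let $G$ be a standard Gaussian vector. The order $m$ is now that of the first moment tensor that differs from the Gaussian one, assuming $\E|X|^m<\infty$. For multi-indices $k$, put
\[
\kappa_k=\E X^k-\E G^k,\qquad \kappa^2=\sum_{|k|=m}\frac{m!}{k!}\kappa_k^2,\qquad T(x)=\E[|X|^2;|X|>x].
\]

\begin{theorem}
\label{thm:vec}
With these definitions, theorems~\ref{thm:restore} and~\ref{thm:sharp} hold in every dimension $d$, with the same constant $L_m$.
\end{theorem}

\begin{proof}
In sections~\ref{sec:setup}--\ref{sec:restore}, read absolute values as Euclidean norms and products of vectors as inner products, and let constants depend on $d$. The estimates use only moment bounds, H\"older's inequality and Gaussian tails, and are unchanged. The algebra changes in two places.

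First, the sums in lemma~\ref{lem:core} run over multi-indices, with $|k|$ as the degree. The leading mode is $\mathcal H=\sum_{|k|=m}\kappa_k\He_k/k!$, and again $\int\mathcal H^2\varphi=\kappa^2/m!$.

Second, in theorem~\ref{thm:formula} we have
\[
\tau_1=-\mathrm{div}(pw),\qquad \tau_2=\E\big[J^{\mathsf T}\nabla^2\varphi(z-\xi)J+K\cdot\nabla\varphi(z-\xi)\big],
\]
and $\nabla^2\ell=V-qI$ with $V=\Cov(\xi\mid Z)$. Let $M=\nabla w=\Cov(J,\xi\mid Z)$. Integrating the divergence of $w\,\mathrm{div}(pw)-p\,(w\cdot\nabla)w$ gives, in place of \eqref{eq:ibp},
\[
\int\frac{(\mathrm{div}(pw))^2}{p}=\E\big[\mathrm{tr}(M^2)+w^{\mathsf T}(I-V)w\big].
\]
So \eqref{eq:formula} holds with $\mathcal D=\E[\mathrm{tr}(V\Cov(J\mid Z))+\mathrm{tr}(M^2)]$. Let $(\tilde J,\tilde\xi)$ be $(J,\xi)$ centered conditionally on $Z$, and let $(\tilde J^*,\tilde\xi^*)$ be a conditionally independent copy. Then
\[
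\mathcal D=\tfrac12\E\big(\tilde J\cdot\tilde\xi^*+\tilde J^*\cdot\tilde\xi\big)^2\ge0,
\]
which is all that section~\ref{sec:restore} uses about $\mathcal D$.

For sharpness, append $d-1$ independent standard Gaussian coordinates to the examples of theorem~\ref{thm:sharp}. This adds a constant to $F_q$ and leaves $m$ and $\kappa^2$ unchanged. It also leaves $\Lambda$ unchanged, by the proof of lemma~\ref{lem:inv} with $a=1$ and $N$ the appended Gaussian vector.
\end{proof}

\end{document}
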